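\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Continuum Limit of the Fractional $L_1/L_2$ Model for CT Reconstruction and a Sharp Contrast Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the fractional model for limited-angle CT reconstruction in which total variation plus a least-squares term is divided by the Euclidean norm of the image gradient. We compute its $\Gamma$-limit as the pixel grid is refined. The limit has two branches: a ratio, and the square root of a free-discontinuity energy. On the second branch, minimizers enlarge the denominator by adding spurious black-to-white jumps. For exact data this gives a sharp threshold. Under explicit growth conditions on the number of angles and the regularization parameter, global minimizers reproduce the total variation and the jump heights of the phantom if and only if its mean contrast is at least half the width of the box constraint. A phantom without jumps is returned with twice its total variation. With $o(\sqrt n)$ angles on an $n\times n$ grid, the spurious jumps can be added without changing any measurement, so no choice of the regularization parameter prevents them. Finally, we give phantoms that are local minimizers and fixed points of the single-loop proximal subgradient algorithm, yet exceed the optimal value by an arbitrarily large factor.

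\medskip
\noindent\textbf{keywords:} fractional programming, CT reconstruction, $\Gamma$-convergence, total variation
\end{abstract}

\section{Introduction}

In this paper, we study a family of fractional programs indexed by the resolution $n$:
\begin{equation}\label{CT}
\min_{\x\in\Sn}\ \frac{\lambda_n\|\nabla\x\|_1+\frac12\|A_n\x-\bb_n\|^2}{\|\nabla\x\|},\qquad \Sn:=[0,1]^{n\times n}.
\end{equation}
Here $\nabla$ is the discrete gradient, $A_n$ is a parallel-beam projection matrix with $m_n$ angles, $\bb_n$ is the measured sinogram, and $\lambda_n>0$. Model \eqref{CT} appears in \cite{BLT}. It is one of the main applications of the single-loop fully-splitting proximal subgradient algorithm (FPSA) of Han, Tao and Xia \cite{HTX}, whose experiments use the box $\Sn$. Two related models will also be covered by parts of our analysis.
\begin{itemize}
\item[(a)] {\bf The additive model} \cite{WTNL} minimizes $\|\nabla\x\|_1/\|\nabla\x\|$ plus a multiple of $\|A_n\x-\bb_n\|^2$ over $\Sn$.
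\item[(b)] {\bf The constrained model} \cite{WTCNL} minimizes $\|\nabla\x\|_1/\|\nabla\x\|$ over $\{\x\in\Sn:A_n\x=\bb_n\}$.
\end{itemize}

The usual motivation for the ratio is its scale invariance. Rahimi, Wang, Dong and Lou \cite{RWDL} applied it to sparse vectors and image gradients, and noted its tendency to produce one erroneously large coefficient. Wang, Tao, Nagy and Lou \cite{WTNL} combined it with a box constraint for limited-angle CT. Experiments in \cite{WTCNL} indicate that it preserves contrast better than total variation. On the algorithmic side, Bo\c{t}, Li and Tao \cite{BLT} proved convergence of a full splitting method to approximate lifted stationary points. Han, Tao and Xia \cite{HTX} obtained exact lifted stationary points with FPSA, and Tao \cite{Tao26} recently did so for a full splitting method with variable smoothing. All of these works keep $n$ fixed.

Grid refinement is well understood for many nonconvex energies that are sums over neighboring pixels. Chambolle \cite{Ch95,Ch99} and Gobbino \cite{Gob} treated finite-difference approximations of the Mumford--Shah functional. Continuum models with concave costs are studied in \cite{HVW,GKKOS}. Continuum limits of ratios are known for graph cuts \cite{GSBLB}, where the denominator is continuous under $L^1$ convergence.

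The denominator of \eqref{CT} has no such continuity. Its formal counterpart $\|\nabla u\|_{L^2}$ is also infinite on the piecewise constant images for which the model is intended. We know of no continuum limit for \eqref{CT}, (a) or (b). This leads us to ask:

\medskip
\textit{What does model \eqref{CT} converge to as the resolution grows, and do its global minimizers reproduce the jumps of the scanned object?}
\medskip

We answer both parts. For an image $u$ of bounded variation, let $V(u)$ be its anisotropic total variation, $J(u)$ the integral of the squared jump height over its jump set, and $H(u)$ the limiting data term. One might expect the rescaled objective to converge to $(V+H)/\sqrt J$. Theorem \ref{gamma} shows that the $\Gamma$-limit is instead
\begin{equation}\label{limit}
F(u)=\begin{cases}
\dfrac{V(u)+H(u)}{\sqrt{J(u)}}&\text{if } V(u)+H(u)<2J(u),\\[3mm]
2\sqrt{V(u)+H(u)-J(u)}&\text{if } V(u)+H(u)\ge 2J(u).
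\end{cases}
\end{equation}
The second branch is attained by adding \emph{speckle}: a black-and-white pattern with of order $n$ jumps on a set of vanishing area. We prove that no other fine structure does better, because $|a-b|-|a-b|^2$ satisfies the triangle inequality on $[0,1]$.

The \emph{mean contrast} $\kappa(u):=J(u)/V(u)$ is the average jump height, weighted by variation. For exact data from a phantom $u^\dagger$, and under the growth conditions of Corollary \ref{threshold}, global minimizers $\x_n$ converge to $u^\dagger$ in $L^1$ and
\[
V(\x_n)\to\max\{1,\,2-2\kappa(u^\dagger)\}\,V(u^\dagger).
\]
If $\kappa(u^\dagger)\ge1/2$, the distribution of jump heights is recovered. If $\kappa(u^\dagger)<1/2$, every global minimizer has of order $n$ spurious jumps of almost full height. Thus the box fixes an intensity scale, and scale invariance is lost in the limit. These results are asymptotic and concern global minimizers and near-minimizers. They make no claim about the $128\times128$ experiments of \cite{HTX}.

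Section \ref{pre} contains notation, two preliminary lemmas and the assumptions. Section \ref{model} constructs the speckle and proves the $\Gamma$-convergence. Section \ref{global} describes the global minimizers. Section \ref{example} compares them with fixed points of FPSA, and Section \ref{con} concludes.

\section{Preliminaries}\label{pre}

We write $\|\cdot\|$ for the Euclidean norm, $s_+:=\max\{s,0\}$, and $Q:=(0,1)^2$. An image $\x\in\R^{n\times n}$ is identified with the function equal to $x_{ij}$ on $[\frac{i-1}n,\frac in)\times[\frac{j-1}n,\frac jn)$. An \emph{edge} $e$ is a pair of horizontally or vertically adjacent pixels, without wrap-around. The vector $\nabla\x$ lists the differences across all edges, and $|(\nabla\x)_e|$ is the \emph{height} of $e$. Convergence of images always means convergence in $L^1(Q)$. All statements about sequences apply equally to subsequences.

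Let $\X:=BV(Q;[0,1])$. For $u\in\X$, let $\Sigma_u$ be its jump set, $\nu$ the unit normal, and $[u]:=|u^+-u^-|$. Let $\mathcal R$ be the set of $\rho\in C^2[0,1]$ with $\rho(0)=0$. Define
\[
V(u):=|D_1u|(Q)+|D_2u|(Q),\qquad
\Phi_\rho(u):=\rho'(0)V(u)+\int_{\Sigma_u}\big(\rho([u])-\rho'(0)[u]\big)\|\nu\|_1\,d\mathcal H^1 .
\]
The functional $\Phi_\rho$ is linear in $\rho\in\mathcal R$, and $\Phi_\rho(\x)=\frac1n\sum_e\rho(|(\nabla\x)_e|)$ for $\x\in\Sn$. The choices $\rho(s)=s$, $\rho(s)=s^2$ and
\[
\rho(s)=\phi(s):=s(1-s)
\]
give, respectively,
\[
V(u),\qquad J(u):=\int_{\Sigma_u}[u]^2\|\nu\|_1\,d\mathcal H^1,\qquad E(u):=V(u)-J(u).
\]
We have $0\le J\le V$, and $J(u)=V(u)$ if $u$ is \emph{binary}, that is, $u\in\{0,1\}$ almost everywhere.

Dividing the objective of \eqref{CT} by $\lambda_n\sqrt n$ gives
\[
F_n(\x):=\frac{V(\x)+H_n(\x)}{\sqrt{J(\x)}},\qquad H_n(\x):=\frac{\|A_n\x-\bb_n\|^2}{2\lambda_nn}.
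\]
A quotient with zero denominator is read as $+\infty$, and $F_n:=+\infty$ on $L^1(Q)\setminus\Sn$. Since $J\le V$,
\begin{equation}\label{coercive}
V(\x)+H_n(\x)\le F_n(\x)^2\qquad(\x\in\Sn).
\end{equation}

\begin{definition}
Let $\x_n\in\Sn$, $u\in\X$ and $t\ge0$.
\begin{itemize}
\item[(i)] $\{\x_n\}$ converges to $u$ \emph{with excess $t$} if $\x_n\to u$, $V(\x_n)\to V(u)+t$ and $J(\x_n)\to J(u)+t$. The convergence is \emph{faithful} if $t=0$.
\item[(ii)] $\{\x_n\}$ is a \emph{minimizing sequence} if $F_n(\x_n)-\inf F_n\to0$. In particular, global minimizers of \eqref{CT} form a minimizing sequence.
\end{itemize}
\end{definition}

We use two standard facts. First, a sequence in $\X$ with bounded $V$ has a subsequence converging to an element of $\X$ \cite[Theorem 3.23]{AFP}. Second, almost every slice $u_r:=u(\cdot,r)$ of $u\in\X$ lies in $BV(0,1)$, and
\begin{equation}\label{slice}
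\int_0^1|Du_r|(0,1)\,dr=|D_1u|(Q),\qquad
\int_0^1\sum_{s\in\Sigma_{u_r}}\psi([u_r](s))\,dr=\int_{\Sigma_u}\psi([u])|\nu_1|\,d\mathcal H^1
\end{equation}
for continuous $\psi$ with $|\psi(s)|\le Cs$. The same holds for vertical slices \cite[Section 3.11]{AFP}.

For $0<\eps<1$ and the coordinate vectors $\mathbf e_1,\mathbf e_2$, put
\[
I^\eps_\rho(u):=\frac1\eps\sum_{k=1}^2\int_{Q\cap(Q-\eps\mathbf e_k)}\rho\big(|u(z+\eps\mathbf e_k)-u(z)|\big)\,dz .
\]
Formulas of the following kind are known; see \cite{Pol} for powers. We include a short proof.

\begin{lemma}\label{quotient}
For $u\in\X$ and $\rho\in\mathcal R$, we have $I^\eps_\rho(u)\to\Phi_\rho(u)$ as $\eps\to0$.
\end{lemma}
\begin{proof}
Let $w$ be a right-continuous $BV$ slice of $u$, with total variation $v$. Then $w(s+\eps)-w(s)=Dw((s,s+\eps])$, so Fubini's theorem gives
\begin{equation}\label{fubini}
\frac1\eps\int_0^{1-\eps}|w(s+\eps)-w(s)|\,ds\le v .
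\end{equation}
The difference quotients converge to $Dw$ as distributions. Hence the left side tends to $v$.

Now let $\psi(s):=\rho(s)-\rho'(0)s$, so that $|\psi(s)|\le Cs^2$. Fix $\beta>0$, and let $s_1,\dots,s_q$ be the jumps of $w$ of height at least $\beta$. Consider $\eps^{-1}\int_0^{1-\eps}\psi(|w(s+\eps)-w(s)|)\,ds$. The interval $[s_i-\eps,s_i)$ contributes $\psi([w](s_i))+o(1)$. For small $\eps$, all remaining $s$ satisfy $|Dw|((s,s+\eps])\le2\beta$. By \eqref{fubini}, they contribute at most $2C\beta v$ in absolute value. The jumps of height below $\beta$ contribute at most $C\beta v$ to $\sum|\psi([w])|$. As $\beta$ is arbitrary, the integral tends to $\sum\psi([w])$.

Finally, integrate over the slices and use \eqref{slice}. Dominated convergence applies by \eqref{fubini} and $|\rho(s)|\le\|\rho'\|_\infty s$.
\end{proof}

Next, we specify the projection matrix. Let $R_\omega u(s)$ be the integral of $u$, extended by zero, along the line $z_1\cos\omega+z_2\sin\omega=s$. Fix $\omega_{\max}\in(0,\pi]$. We use the line-length model
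\[
(A_n\x)_{ji}:=n\,R_{\omega_j}\x(i/n),\qquad \omega_j:=\frac{j\,\omega_{\max}}{m_n-1},\qquad 0\le j<m_n,\quad -2n\le i<2n .
\]
Throughout, $m_n\ge2$ is either constant or tends to infinity. The entries of $A_n$ lie in $[0,\sqrt2]$. At each angle, at most $\lfloor\sqrt2\,\ell\rfloor+1$ rays meet a given $\ell\times\ell$ square of pixels. Therefore:
\begin{itemize}
\item[(P1)] every column of $A_n$ has squared norm at most $4m_n$;
\item[(P2)] at most $3m_n\ell$ rays meet a given $\ell\times\ell$ square of pixels.
\end{itemize}

Let $\Y:=L^2((0,1)\times(-2,2))$. To a sinogram $\bb$ we associate the function $\tilde\bb\in\Y$ equal to $b_{ji}/n$ on $[\frac j{m_n},\frac{j+1}{m_n})\times[\frac in,\frac{i+1}n)$. With $R_n\x:=\widetilde{A_n\x}$, we have
\begin{equation}\label{mu}
H_n(\x)=\frac1{2\mu_n}\|R_n\x-\tilde\bb_n\|_\Y^2,\qquad \mu_n:=\frac{\lambda_n}{m_nn^2}.
\end{equation}
For $r\in(0,1)$, the angles $\alpha_n(r):=\omega_{\max}\lfloor m_nr\rfloor/(m_n-1)$ have a limit $\alpha(r)$. We set $Ru(r,s):=R_{\alpha(r)}u(s)$.

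\begin{lemma}\label{radon}
If $\x_n\in\Sn$, $\x_n\to u$ and $V(\x_n)$ is bounded, then $R_n\x_n\to Ru$ in $\Y$. If $m_n\to\infty$, then $R$ is injective on $\X$.
\end{lemma}
\begin{proof}
The function $s\mapsto R_\omega\x_n(s)$ is piecewise affine, and at each point it is continuous from at least one side. Its distributional derivative is the projection of a directional derivative of the zero extension of $\x_n$. Its pointwise variation is therefore at most $V(\x_n)+4$. Since $R_\omega$ is an $L^1$ contraction,
\[
\|R_n\x_n(r,\cdot)-Ru(r,\cdot)\|_{L^1}\le\frac{V(\x_n)+4}n+\|\x_n-u\|_{L^1}+\|R_{\alpha_n(r)}u-R_{\alpha(r)}u\|_{L^1}.
\]
The last term tends to zero because rotations act continuously on $L^1(\R^2)$. All these functions are bounded by $\sqrt2$, so the first assertion follows by dominated convergence.

If $m_n\to\infty$, then $\alpha(r)=r\omega_{\max}$. By the Fourier slice theorem, $Ru=Ru'$ implies that the Fourier transform of $u-u'$ vanishes on an open cone. This transform is analytic, so $u=u'$.
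\end{proof}

We will use two assumptions, each only where it is invoked. The first keeps the two terms of the numerator at the same order.

\begin{ass}\label{ass1}
We have $\mu_n\to\mu\in(0,\infty)$, $\tilde\bb_n\to b$ weakly in $\Y$, and $\|\tilde\bb_n\|_\Y^2\to\|b\|_\Y^2+\varsigma^2$ for some $\varsigma\ge0$.
\end{ass}

Here $\varsigma^2$ is the energy of noise that oscillates away in the limit. The second assumption allows a much stronger data term.

\begin{ass}\label{ass2}
We have $m_n=o(\sqrt n+\lambda_n)$.
\end{ass}

\begin{remark}
Assumption \ref{ass2} holds for every choice of $\lambda_n$ when the number of angles is fixed.
\end{remark}

\section{Proposed limit model}\label{model}

For $a\ge c\ge0$, define $\Theta(a,c):=a/\sqrt c$ if $a<2c$, and $\Theta(a,c):=2\sqrt{a-c}$ otherwise. Under Assumption \ref{ass1}, the functional \eqref{limit} is
\[
F(u):=\Theta\big(V(u)+H(u),J(u)\big),\qquad H(u):=\frac{\|Ru-b\|_\Y^2+\varsigma^2}{2\mu},
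\]
for $u\in\X$, and $F:=+\infty$ on $L^1(Q)\setminus\X$.

\subsection{Lower bound}

The functional $J$ is neither lower nor upper semicontinuous: blurring decreases it and speckle increases it. We therefore work with $V$ and $E$. Call $\rho\in\mathcal R$ \emph{metric} if $(a,b)\mapsto\rho(|a-b|)$ satisfies the triangle inequality on $[0,1]$. Equivalently,
\begin{equation}\label{triangle}
\rho(s)+\rho(r-s)-\rho(r)\ge0\quad\text{and}\quad\rho(r)+\rho(s)-\rho(r-s)\ge0\qquad(0\le s\le r\le1).
\end{equation}
Such a $\rho$ is nonnegative. Assertion (i) below is in the spirit of the lower semicontinuity of metric-space variation \cite{Amb}, and its proof uses a halving argument as in \cite{Gob}.

\begin{lemma}\label{lsc}
\begin{itemize}
\item[(i)] If $\rho$ is metric, then $\Phi_\rho=\sup_\eps I_\rho^\eps$, and $\Phi_\rho$ is lower semicontinuous on $\X$. This applies to $V$ and $E$.
\item[(ii)] Suppose that $\rho\in\mathcal R$ satisfies
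\begin{equation}\label{endpoint}
\rho(1)+\rho(s)-\rho(1-s)\ge0\qquad(0\le s\le1).
\end{equation}
If $u_n,u\in\X$, $u_n\to u$ and $E(u_n)\to E(u)$, then $\liminf\Phi_\rho(u_n)\ge\Phi_\rho(u)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Inserting the midpoint $z+\frac\eps2\mathbf e_k$ gives $I^\eps_\rho\le I_\rho^{\eps/2}$. By Lemma \ref{quotient}, $\Phi_\rho=\sup_\eps I^\eps_\rho$, and each $I^\eps_\rho$ is continuous on $\X$. The function $\rho(s)=s$ is clearly metric. So is $\phi$, because
\begin{equation}\label{phi}
\phi(s)+\phi(r-s)-\phi(r)=2s(r-s),\qquad \phi(r)+\phi(s)-\phi(r-s)=2s(1-r).
\end{equation}

(ii) Let $M:=\frac12\|\rho''\|_\infty$. The first expression in \eqref{triangle} equals
\[
-\int_0^s\!\int_0^{r-s}\rho''(a+b)\,db\,da\ \ge\ -2Ms(r-s).
\]
The second is nonnegative at $r=1$ by \eqref{endpoint}, and its derivative in $r$ is at most $2Ms$ in absolute value. It is therefore at least $-2Ms(1-r)$. By \eqref{phi}, $\rho+M\phi$ is metric. Hence $\Phi_\rho+ME$ is lower semicontinuous, which gives the assertion.
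\end{proof}

\begin{lemma}\label{lower}
Let $\x_n\in\Sn$ converge to $u$ with $V(\x_n)$ bounded, and let $0\le\eta_n\to\eta<\infty$. Then
\[
\liminf_{n\to\infty}\frac{V(\x_n)+\eta_n}{\sqrt{J(\x_n)}}\ge\Theta\big(V(u)+\eta,J(u)\big).
\]
If the quotients converge to the right side, then $\x_n\to u$ with excess $(V(u)+\eta-2J(u))_+$.
\end{lemma}
\begin{proof}
Put $a:=V(u)+\eta$ and $c:=J(u)$. If $a=0$, the inequality is trivial, and the second assertion holds because the quotient is at least $\sqrt{V(\x_n)}$.

Let $a>0$. Take any subsequence along which $V(\x_n)\to V(u)+t$ and $E(\x_n)\to E(u)+\beta$. Lemma \ref{lsc}(i) gives $t,\beta\ge0$. Along this subsequence the quotients tend to
\[
\frac{a+t}{\sqrt{c+t-\beta}}\ \ge\ \sqrt{c+t}+\frac{a-c}{\sqrt{c+t}}\ \ge\ \Theta(a,c).
\]
The last inequality is an equality exactly when $c+t=\max\{c,a-c\}$. Equality throughout thus forces $t=(a-2c)_+$ and $\beta=0$.
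\end{proof}

\subsection{Speckle and $\Gamma$-convergence}

We first construct faithful sequences by averaging over shifts of the grid, a device used in \cite{Ch99}.

\begin{lemma}\label{faithful}
Every $u\in\X$ is the faithful limit of a sequence $\x_n\in\Sn$.
\end{lemma}
\begin{proof}
Let $\xi$ be uniformly distributed in $Q$, and put $x^\xi_{ij}:=u\big(\frac{i-1+\xi_1}n,\frac{j-1+\xi_2}n\big)$. Then $\mathbb E\,\Phi_\rho(\x^\xi)=I_\rho^{1/n}(u)$. By Lemma \ref{lsc}(i), $\mathbb E\,V(\x^\xi)\le V(u)$ and $\mathbb E\,E(\x^\xi)\le E(u)$. Joining two points of a pixel $P$ by a horizontal and a vertical segment gives
\[
\mathbb E\,\|\x^\xi-u\|_{L^1}=\sum_Pn^2\int_P\int_P|u(z)-u(z')|\,dz\,dz'\le\frac{V(u)}n .
\]
Hence some $\x_n=\x^\xi$ satisfies
\[
V(\x_n)+E(\x_n)+\sqrt n\,\|\x_n-u\|_{L^1}\le V(u)+E(u)+V(u)/\sqrt n .
\]
It follows that $\x_n\to u$ and $\limsup\,(V+E)(\x_n)\le(V+E)(u)$. Both $V$ and $E$ are lower semicontinuous, so both converge to their values at $u$.
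\end{proof}

The next lemma raises $V$ to a prescribed level at no asymptotic cost in $E$, while controlling the measurements. Part (ii) uses sequential randomized rounding \cite{Rag}. Part (iii) uses the dimension count behind \cite{BF}. In the continuum, binary images with finitely many prescribed projections are known to exist \cite{GKRS}. Here we also need to control the two gradient norms.

\begin{lemma}\label{speckle}
Let $\x_n\in\Sn$ converge to $u$, and let $\limsup V(\x_n)<T<\infty$.
\begin{itemize}
\item[(i)] There exist $\x_n'\in\Sn$, differing from $\x_n$ in $o(n^2)$ pixels, such that
\[
V(\x_n')\to T,\qquad E(\x_n')\le E(\x_n)+o(1).
\]
\item[(ii)] If $u$ is not binary, then (i) holds together with $\|A_n(\x_n'-\x_n)\|^2=O(m_nn)$.
\item[(iii)] If $u$ is not binary and $m_n=o(\sqrt n)$, then (i) holds together with $A_n\x_n'=A_n\x_n$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $n$ be large and write $\x=\x_n$, so that $V(\x)<T$. In this proof pixels carry a single index.

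(i) Replace the $\ell\times\ell$ square at one corner by the corresponding part of a fixed $0$--$1$ checkerboard. The new image has $nV\ge2\ell(\ell-1)$. Take the least $\ell$ for which $V\ge T$. Then $\ell=O(\sqrt n)$. The step from $\ell-1$ to $\ell$ changes at most $2\ell$ pixels, so $V\le T+8\ell/n$. Edges inside the square contribute nothing to $E$, and at most $2\ell$ edges leave it. Since $\phi\le1/4$, the value of $E$ grows by at most $\ell/(2n)$.

Parts (ii) and (iii) share the following procedure. Let $\gamma:=\frac12\int_Q\phi(u)>0$, and let $\ell\to\infty$ with $\ell=o(\sqrt n)$. Cover all but $O(\ell n)$ pixels by disjoint $\ell\times\ell$ tiles. Call a tile $P$ \emph{grey} if $\sum_{i\in P}\phi(x_i)\ge\gamma\ell^2$. The sum of $\phi(x_i)$ over all pixels is $(2\gamma+o(1))n^2$, and the tiles that are not grey carry at most $\gamma n^2$ of it. So there are at least $\gamma n^2/\ell^2$ grey tiles.

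We overwrite grey tiles one at a time, obtaining $\x^{(0)}=\x,\x^{(1)},\dots$. We stop at the first $k$ with $V(\x^{(k)})\ge T$ and set $\x_n':=\x^{(k)}$. One step changes $V$ by at most $4\ell^2/n=o(1)$. Hence $V(\x_n')\to T$, provided that the procedure stops before the grey tiles run out.

Let $W_k$ be the sum of the heights of the edges inside the $k$th tile after it is overwritten. Suppose that each overwritten tile has at most $q$ entries outside $\{0,1\}$. Among the edges touching such a tile, only the at most $4\ell$ edges leaving it and the at most $4q$ edges at those entries contribute to $E$. Thus
\begin{equation}\label{tiles}
nV(\x^{(k)})\ge W_1+\dots+W_k,\qquad nE(\x^{(k)})\le nE(\x)+k(\ell+q).
\end{equation}

(ii) Take $\ell=\lfloor n^{1/4}\rfloor$. With the earlier tiles fixed, set each pixel $i$ of the $k$th tile $P$ independently to $1$ with probability $x_i$, and to $0$ otherwise. An edge $\{i,j\}$ inside $P$ has expected height
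\[
x_i+x_j-2x_ix_j=\phi(x_i)+\phi(x_j)+(x_i-x_j)^2 .
\]
Every pixel of $P$ lies on at least two such edges, so $\mathbb E\,W_k\ge2\sum_{i\in P}\phi(x_i)$.

Put $d_k:=\|A_n(\x^{(k)}-\x)\|^2$. The changes in $P$ are independent, with mean zero and variances $\phi(x_i)$. By (P1), $\mathbb E(d_k-d_{k-1})\le4m_n\sum_{i\in P}\phi(x_i)$. We can therefore choose an outcome with
\[
W_k-\frac{d_k-d_{k-1}}{4m_n}\ge\gamma\ell^2 .
\]
Summing and using \eqref{tiles} gives
\[
nV(\x^{(k)})\ge k\gamma\ell^2+\frac{d_k}{4m_n}.
\]
So the procedure stops with $k=O(n/\ell^2)=o(n^2/\ell^2)$ and $d_k=O(m_nn)$. It changes $O(n)$ pixels. By \eqref{tiles} with $q=0$, it increases $E$ by at most $O(1/\ell)$.

(iii) Take $p:=\lfloor(\sqrt n/m_n)^{1/4}\rfloor$ and $\ell:=m_np^2$. Then $p\to\infty$ and $\ell=o(\sqrt n)$. Divide the $k$th tile $P$ into $p\times p$ blocks. Consider the polytope of all $\mathbf z\in[0,1]^P$ that have the same sum as $\x$ on every block and the same integral as $\x|_P$ along every ray. It contains $\x|_P$. By (P2), it is cut out of the cube by at most
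\[
\ell^2/p^2+3m_n\ell=4\ell^2/p^2=:q
\]
equations. A vertex $\mathbf z$ therefore has at most $q$ entries outside $\{0,1\}$. We overwrite $P$ by such a vertex, which changes no measurement.

Let $B$ be a block, and let $\bar z$ be the common mean of $\mathbf z$ and $\x$ on $B$. Concavity of $\phi$ gives
\[
\sum_{i\in B}\big(\phi(x_i)-\phi(z_i)\big)\le p^2\phi(\bar z)-\sum_{i\in B}\phi(z_i)=\sum_{i\in B}(z_i-\bar z)^2
\le\frac1{p^2}\sum_{i,j\in B}|z_i-z_j|\le p\sum_{e\subset B}|(\nabla\mathbf z)_e| .
\]
The last step joins $i$ to $j$ along one row and one column. Summing over the blocks yields
\[
pW_k\ge\gamma\ell^2-q/4\ge\gamma\ell^2/2
\]
for large $n$. So the procedure stops with $k=O(np/\ell^2)=o(n^2/\ell^2)$, having changed $O(np)=o(n^2)$ pixels. Since $\ell\le q$, \eqref{tiles} shows that $E$ grows by at most $2kq/n=O(1/p)$.
\end{proof}

\begin{remark}\label{use}
We will use two consequences.
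\begin{itemize}
\item[(i)] If $\x_n\to u$ faithfully and $T=V(u)+t$ with $t>0$, then $\x_n'\to u$ with excess $t$. Indeed, lower semicontinuity gives $E(\x_n')\to E(u)$.
\item[(ii)] If Assumption \ref{ass2} holds, $u$ is not binary and $H_n(\x_n)$ is bounded, then we can arrange $H_n(\x_n')-H_n(\x_n)\to0$. Use part (iii) for the indices with $\lambda_n\le\sqrt n$, and part (ii) for the others. For the former, $H_n$ is unchanged. For the latter, $|H_n(\x_n')^{1/2}-H_n(\x_n)^{1/2}|^2=O(m_n/\lambda_n)\to0$.
\end{itemize}
\end{remark}

\begin{theorem}\label{gamma}
Suppose that Assumption \ref{ass1} holds. Then $F_n$ is equicoercive and $\Gamma$-converges to $F$ in $L^1(Q)$. That is,
\begin{itemize}
\item[(i)] every sequence with $F_n(\x_n)$ bounded has a subsequence converging to some $u\in\X$;
\item[(ii)] if $\x_n\to u$, then $\liminf F_n(\x_n)\ge F(u)$;
\item[(iii)] for every $u\in\X$ there exist $\x_n\to u$ with $F_n(\x_n)\to F(u)$.
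\end{itemize}
\end{theorem}
\begin{proof}
(i) This follows from \eqref{coercive} and compactness in $BV$.

(ii) By \eqref{mu}, Lemma \ref{radon} and Assumption \ref{ass1},
\begin{equation}\label{Hconv}
H_n(\x_n)\to H(u)\quad\text{whenever $\x_n\to u$ and $V(\x_n)$ is bounded.}
\end{equation}
If the lower limit in (ii) is finite, pass to a subsequence attaining it. Then $V(\x_n)$ is bounded by \eqref{coercive}, and Lemma \ref{lower} applies with $\eta_n=H_n(\x_n)$.

(iii) By Lemma \ref{faithful} and Remark \ref{use}(i), for every $t\ge0$ some sequence converges to $u$ with excess $t$. If $J(u)+t>0$, then \eqref{Hconv} gives
\[
F_n(\x_n)\to\frac{V(u)+H(u)+t}{\sqrt{J(u)+t}} .
\]
If $V(u)+H(u)>0$, the choice $t=(V(u)+H(u)-2J(u))_+$ makes this limit equal to $F(u)$. Otherwise the limit is $\sqrt t$ for each $t>0$, and a diagonal sequence with $t\to0$ gives $F(u)=0$.
\end{proof}

\begin{remark}
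For the additive model (a), the same proof shows that $V/\sqrt J+H_n$ $\Gamma$-converges to $\Theta(V,J)+H$. One takes $\eta_n=0$ in (ii) and $t=(V(u)-2J(u))_+$ in (iii). So $\Theta(V,J)$ is the continuum form of the $L_1/L_2$ regularizer. It equals $2\sqrt V$ on images without jumps.
\end{remark}

\begin{remark}
For a box of width $D$, an affine change of intensities gives the limit $F_D=\Theta\big((V+H)/D,\,J/D^2\big)$. Wherever $D(V+H)\ge2J$, we have
\[
\tfrac D4F_D^2=V+H-J/D .
\]
As the box widens, this tends pointwise to the classical total variation objective $V+H$.
\end{remark}

\section{Convergence of global minimizers}\label{global}

In this section, we compute the excess of minimizing sequences in two regimes for $\mu_n$, and then give a bound for arbitrary data. We first show what the excess says about individual edges. For $0<\eps<1$, define
\[
N_\eps(\x):=\#\{e:|(\nabla\x)_e|>1-\eps\},\qquad \Lambda(u):=\int_{\Sigma_u\cap\{[u]=1\}}\|\nu\|_1\,d\mathcal H^1 .
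\]
Thus $\Lambda(u)$ is the anisotropic length of the black-to-white jumps that $u$ itself has.

\begin{theorem}\label{heights}
Let $\x_n\to u$ with excess $t$, and let $0<\eps<1$.
\begin{itemize}
\item[(i)] If $t=0$, then $\frac1n\sum_e\psi(|(\nabla\x_n)_e|)\to\Phi_\psi(u)$ for every $\psi\in\mathcal R$.
\item[(ii)] In all cases, $\liminf N_\eps(\x_n)/n\ge\Lambda(u)+t/2$.
\item[(iii)] If $J(u)=0$, then $N_\eps(\x_n)/n\to t$.
\end{itemize}
\end{theorem}
\begin{proof}
We have $E(\x_n)\to E(u)$, so Lemma \ref{lsc}(ii) applies.

(i) With $C:=\|\psi'\|_\infty$, both functions $Cs\pm\psi(s)$ satisfy \eqref{endpoint}. Since $V(\x_n)\to V(u)$, we obtain $\liminf(\pm\Phi_\psi(\x_n))\ge\pm\Phi_\psi(u)$.

(ii) Let $\psi(s):=\big((s-1+\eps)_+/\eps\big)^3$. Then $\psi\in\mathcal R$, $0\le\psi(s)\le s$ and $\psi(1)=1$. The function $\rho(s):=2\psi(s)-s$ satisfies
\[
\rho(1)+\rho(s)-\rho(1-s)=2\big(1-s-\psi(1-s)\big)+2\psi(s)\ge0 .
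\]
Hence $2\liminf\Phi_\psi(\x_n)-V(u)-t\ge2\Phi_\psi(u)-V(u)$. It remains to note that $\Phi_\psi(\x_n)\le N_\eps(\x_n)/n$ and $\Phi_\psi(u)\ge\Lambda(u)$.

(iii) The function $-\phi^2$ satisfies \eqref{endpoint} with equality, and $\Phi_{\phi^2}(u)\le J(u)=0$. So $\Phi_{\phi^2}(\x_n)\to0$. On $[0,1]$ we have $|\mathbf 1_{\{s>1-\eps\}}-s^2|\le C_\eps\,s\,\phi(s)$ for a constant $C_\eps$. By the Cauchy--Schwarz inequality,
\[
|N_\eps(\x_n)/n-J(\x_n)|\le C_\eps\sqrt{J(\x_n)\,\Phi_{\phi^2}(\x_n)}\to0 .
\]
Finally, $J(\x_n)\to t$.
\end{proof}

Faithful convergence thus recovers the whole distribution of jump heights. A positive excess forces of order $n$ extra edges of almost full height.

\subsection{$\mu_n$ has a positive limit}

\begin{theorem}\label{balanced}
Suppose that Assumption \ref{ass1} holds. Then $F$ attains its minimum, and $\inf F_n\to\min F$. Every minimizing sequence is relatively compact. If a subsequence converges to $u$, then $u$ minimizes $F$, and the convergence has excess
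\[
\big(V(u)+H(u)-2J(u)\big)_+ .
\]
\end{theorem}
\begin{proof}
Let $\{\x_n\}$ be a minimizing sequence. Theorem \ref{gamma}(iii) gives $\limsup F_n(\x_n)\le\inf F$, and Theorem \ref{gamma}(i) gives compactness. Along a subsequence converging to $u$, Theorem \ref{gamma}(ii) gives $F(u)\le\liminf F_n(\x_n)$. So $F_n(\x_n)\to F(u)=\min F$ along every convergent subsequence, and hence along the whole sequence. The excess is given by Lemma \ref{lower} and \eqref{Hconv}.
\end{proof}

\subsection{$\mu_n$ tends to zero}

We now let the data determine the image. The excess can then be read off from the phantom.

\begin{theorem}\label{recovery}
Suppose that Assumption \ref{ass2} holds, $m_n\to\infty$ and $\mu_n\to0$. Let $\x_n^\dagger$ converge faithfully to a nonconstant $u^\dagger\in\X$. Assume that $H_n(\x_n^\dagger)$ and $\min_{\Sn}H_n$ have the same finite limit $\eta$. If $\eta>0$, assume also that $u^\dagger$ is not binary. Then
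\[
\inf F_n\to\Theta\big(V(u^\dagger)+\eta,J(u^\dagger)\big),
\]
and every minimizing sequence converges to $u^\dagger$ with excess $t:=(V(u^\dagger)+\eta-2J(u^\dagger))_+$.
\end{theorem}
\begin{proof}
Denote the claimed limit by $\Theta^\dagger$. If $t=0$, then $J(u^\dagger)>0$ and $F_n(\x_n^\dagger)\to\Theta^\dagger$.

If $t>0$, then $u^\dagger$ is not binary, either by hypothesis or because $V(u^\dagger)>2J(u^\dagger)$. Remark \ref{use} then provides $\x_n'\to u^\dagger$ with excess $t$ and $H_n(\x_n')\to\eta$. Hence $F_n(\x_n')\to\Theta^\dagger$. In both cases, every minimizing sequence satisfies
\begin{equation}\label{upper}
\limsup F_n(\x_n)\le\Theta^\dagger .
\end{equation}

By \eqref{coercive}, $V(\x_n)$ and $H_n(\x_n)$ are bounded. By \eqref{mu},
\[
\|R_n\x_n-R_n\x_n^\dagger\|_\Y\le\sqrt{2\mu_n}\,\big(H_n(\x_n)^{1/2}+H_n(\x_n^\dagger)^{1/2}\big)\to0 .
\]
Lemma \ref{radon} shows that every accumulation point $u$ of $\{\x_n\}$ satisfies $Ru=Ru^\dagger$, and so $u=u^\dagger$. By compactness, $\x_n\to u^\dagger$.

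Finally, apply Lemma \ref{lower} with $\eta_n:=\min_{\Sn}H_n$. The quotients in that lemma are at most $F_n(\x_n)$. By \eqref{upper}, both they and $F_n(\x_n)$ converge to $\Theta^\dagger$, and the excess is $t$.
\end{proof}

\begin{corollary}[Contrast threshold]\label{threshold}
Suppose that $m_n\to\infty$, $m_n=o(\sqrt n+\lambda_n)$ and $\lambda_n=o(m_nn^2)$. Let $\bb_n=A_n\x_n^\dagger$, where $\x_n^\dagger$ converges faithfully to a nonconstant $u^\dagger\in\X$. Put $\kappa:=J(u^\dagger)/V(u^\dagger)$, and let $\{\x_n\}$ be a minimizing sequence. Then $\x_n\to u^\dagger$, and the following hold for every $\eps\in(0,1)$.
\begin{itemize}
\item[(i)] If $\kappa\ge1/2$, the convergence is faithful.
\item[(ii)] If $\kappa<1/2$, then
\[
V(\x_n)\to2(1-\kappa)V(u^\dagger),\qquad \frac{J(\x_n)}{V(\x_n)}\to\frac12,\qquad
\liminf\frac{N_\eps(\x_n)}n\ge\Lambda(u^\dagger)+\Big(\frac12-\kappa\Big)V(u^\dagger).
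\]
\item[(iii)] If $u^\dagger$ has no jumps, then $V(\x_n)\to2V(u^\dagger)$ and $N_\eps(\x_n)/n\to V(u^\dagger)$.
\end{itemize}
\end{corollary}
\begin{proof}
Apply Theorem \ref{recovery} with $\eta=0$, so that $t=(1-2\kappa)_+V(u^\dagger)$. Then use Theorem \ref{heights}.
\end{proof}

\begin{remark}
The growth conditions hold for any fixed $\lambda_n=\lambda$ with $m_n=\lceil n^{1/3}\rceil$. They also hold for $m_n=n$ and $\lambda_n=n^2$. The threshold does not depend on the angular range $\omega_{\max}$.
\end{remark}

\begin{remark}
The parameter $\eta$ shows an effect of placing the data term in the numerator. Let $\bb_n=A_n\x_n^\dagger+\mathbf r_n$ with $A_n^\top\mathbf r_n=0$, for example noise on rays that miss the image. Such noise does not affect the minimizers of the additive model (a). In \eqref{CT} it gives $\eta=\lim\|\mathbf r_n\|^2/(2\lambda_nn)$, when this limit exists, and raises the threshold to $\kappa\ge\frac12+\eta/(2V(u^\dagger))$.
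\end{remark}

\subsection{The data are arbitrary}

With a fixed number of angles, the data need not determine the image. The obstruction below contrast $1/2$ persists.

\begin{theorem}\label{floor}
Suppose that Assumption \ref{ass2} holds, and let $\bb_n$ be arbitrary. Let $\x_n\in\Sn$ converge to an image $u$ that is neither constant nor binary, with $V(\x_n)+H_n(\x_n)$ bounded. Put
\[
\kappa_n:=\frac{J(\x_n)}{V(\x_n)+H_n(\x_n)}\ \le\ \frac{\|\nabla\x_n\|^2}{\|\nabla\x_n\|_1}.
\]
\begin{itemize}
\item[(i)] If $\kappa_n\to\kappa<1/2$, then $\displaystyle\limsup_{n\to\infty}\frac{\inf F_n}{F_n(\x_n)}\le2\sqrt{\kappa(1-\kappa)}<1$.
\item[(ii)] If $\{\x_n\}$ is a minimizing sequence, then $\liminf\kappa_n\ge1/2$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) It suffices to treat subsequences along which $V(\x_n)\to v$ and $V(\x_n)+H_n(\x_n)\to a$. Then $a\ge v\ge V(u)>0$, $J(\x_n)\to\kappa a$, and $F_n(\x_n)\to\sqrt{a/\kappa}\in(0,\infty]$. Apply Lemma \ref{speckle} and Remark \ref{use}(ii) with $T:=v+(1-2\kappa)a$. We obtain
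\[
V(\x_n')+H_n(\x_n')\to2(1-\kappa)a,\qquad\liminf J(\x_n')\ge T-(v-\kappa a)=(1-\kappa)a .
\]
So $\limsup F_n(\x_n')\le2\sqrt{(1-\kappa)a}$, which gives the assertion.

(ii) By \eqref{coercive}, $\liminf F_n(\x_n)\ge\sqrt{V(u)}>0$. Hence $\inf F_n/F_n(\x_n)\to1$. By (i), no subsequence of $\{\kappa_n\}$ has a limit below $1/2$.
\end{proof}

\begin{remark}
If $m_n=o(\sqrt n)$, the competitor $\x_n'$ has exactly the same projections as $\x_n$. Global minimizers of (a), with any weight, and of (b) minimize $V/\sqrt J$ among images with their own projections. The proof with $H_n$ replaced by $0$ therefore applies to them. If they have bounded $V$ and converge to an image that is neither constant nor binary, then $\liminf\|\nabla\x_n\|^2/\|\nabla\x_n\|_1\ge1/2$.
\end{remark}

\section{An example for FPSA}\label{example}

Applied to \eqref{CT}, with step size $\delta>0$ and relaxation parameter $\sigma\in(0,2)$, FPSA \cite{HTX} reads
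\[
\left\{
\begin{aligned}
\theta_k&=\frac{\lambda_n\|\nabla\x^k\|_1+\frac12\|A_n\x^k-\bb_n\|^2+\frac1{2\delta}\|\x^k-\mathbf w^k\|^2}{\|\nabla\x^k\|},\qquad
\mathbf y^{k+1}=\frac{\nabla\x^k}{\|\nabla\x^k\|},\\
\x^{k+1}&=\mathop{\arg\min}_{\x\in\Sn}\Big[\lambda_n\|\nabla\x\|_1+\frac1{2\delta}\big\|\x-\mathbf w^k+\delta A_n^\top(A_n\x^k-\bb_n)-\delta\theta_k\nabla^\top\mathbf y^{k+1}\big\|^2\Big],\\
\mathbf w^{k+1}&=(1-\sigma)\mathbf w^k+\sigma\x^{k+1}.
\end{aligned}
\right.
\]
Let $n$ be a multiple of $4$, and let $G$ be the central $\frac n2\times\frac n2$ square of pixels. Consider the phantom $\x^\dagger=a\mathbf 1_G$ with $0<a\le1$, and the exact data $\bb_n=A_n\x^\dagger$. Its mean contrast is $a$.

\begin{proposition}\label{fpsa}
\begin{itemize}
\item[(i)] For every $\lambda_n>0$, the phantom $\x^\dagger$ is a local minimizer of \eqref{CT}, and FPSA started at $\x^0=\mathbf w^0=\x^\dagger$ stays there.
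\item[(ii)] If $a<1/2$ and Assumption \ref{ass2} holds, then
\[
\liminf_{n\to\infty}\frac{F_n(\x^\dagger)}{\inf F_n}\ge\frac1{2\sqrt{a(1-a)}} .
\]
\end{itemize}
\end{proposition}
\begin{proof}
(i) There are $q=2n$ edges leaving $G$, and the objective of \eqref{CT} equals $\lambda_n\sqrt q$ at $\x^\dagger$. For $\x$ near $\x^\dagger$, let $z_1,\dots,z_q>0$ be the inside-minus-outside differences across these edges, and let $\bar z$ be their mean. Let $\beta$ be the sum of the heights of all other edges. Both $G$ and its complement are connected, so $|z_i-\bar z|\le\beta$. Hence
\[
\|\nabla\x\|_1^2\ge q^2\bar z^2+2q\bar z\beta,\qquad q\|\nabla\x\|^2\le q^2\bar z^2+q(q+1)\beta^2 .
\]
Near $\x^\dagger$ we have $(q+1)\beta\le2\bar z$. There $\|\nabla\x\|_1/\|\nabla\x\|\ge\sqrt q$, which proves local minimality.

In FPSA, $\theta_0=\lambda_n\sqrt q$ and $\mathbf y^1=\operatorname{sign}(\nabla\x^\dagger)/\sqrt q$. So $\theta_0\nabla^\top\mathbf y^1$ is a subgradient of $\lambda_n\|\nabla\cdot\|_1$ at $\x^\dagger$. It follows that $\x^\dagger$ solves the strongly convex subproblem, and $\x^1=\mathbf w^1=\x^\dagger$.

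(ii) As a function on $Q$, the phantom does not depend on $n$. It has $V=2a$, $J=2a^2$ and $H_n=0$. Apply Theorem \ref{floor}(i) with $\kappa=a$.
\end{proof}

The factor in (ii) tends to infinity as $a\to0$. Under the growth conditions of Corollary \ref{threshold}, Theorem \ref{recovery} shows that it is the exact limit, and that the limit is $1$ for $a\ge1/2$. For $a<1/2$ and large $n$, the correct image is a fixed point of FPSA that a global solver would reject.

\section{Conclusions}\label{con}

We computed the continuum limit of the fractional CT model. It agrees with the expected ratio only where $V+H\le2J$. For exact data, under the stated growth conditions, global minimizers reproduce the variation and the jump heights of a phantom precisely when its mean contrast is at least half the width of the box. With $o(\sqrt n)$ angles, the speckle that lowers the objective below this threshold can be invisible to the measurements. At low contrast and high resolution, a smaller objective value therefore need not indicate a better reconstruction.

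Two questions remain open. One is whether Assumption \ref{ass2} can be weakened. The other is the limit for the denominators $\|\nabla\x\|_p$ of \cite{BLT} with $p\neq2$, where $|a-b|-|a-b|^p$ violates the triangle inequality and our lower bound does not apply.

\end{document}
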